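# A FIRST-MOMENT PROOF OF THE VARIANCE FORMULA FOR SOURCE LOCALIZATION BY AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Rabbat, Nowak, and Bucklew on the unbiasedness and asymptotic variance of the kernel averaging location estimator. The setting is theirs: sensors are independent and uniform on the unit square, measurements are noiseless, and a bounded kernel gives weight only to sensors in a disk that is centered at the source and lies inside the square. Moments are taken on the event that some sensor has positive weight, since the estimator is otherwise undefined. We control the random denominator using only its mean and one additional sensor. No limit theorem, tail inequality, or higher-moment estimate is needed, and the argument gives an explicit error bound for every network size.

## 1. LOCALIZATION BY KERNEL AVERAGING

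A sensor network can locate an energy source by averaging the positions of its nodes, weighted according to the strength of their readings. In [1], Rabbat et al. propose such an estimator and give its asymptotic variance. Their proof is a sketch, and its last step, an exchange of limit and expectation, needs an additional argument. Wang et al. study a related weighted centroid under shadowing by means of Gaussian approximations [2]. The underlying difficulty is that a ratio of averages may have a small denominator. Doukhan and Lang [3], extending work of Collomb [4], handle such ratios with higher moments. In [5], Jeunen and Gupta compare a self-normalized average with its linearization using Hoeffding's inequality and fourth moments.

This paper shows that, for the estimator of [1], the mean of the denominator suffices. Let $x_1,\dots,x_n$ be independent and uniform on the unit square, and let $\theta$ be the source location. Without noise, sensor $j$ reads

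$$y_j=\alpha\rho(\|x_j-\theta\|),$$

where $\alpha>0$, the function $\rho\ge0$ is decreasing, and $\|\cdot\|$ is the Euclidean norm. Given an increasing kernel $g\ge 0$, the estimator is

$$\hat\theta=\frac1S\sum_{j=1}^n g_jx_j,\qquad g_j=g(y_j),\qquad S=\sum_{j=1}^n g_j. \tag{1}$$

We work under the assumptions of [1]:

- **(A1)** The kernel is bounded: $M=\sup g<\infty$.
- **(A2)** There is a radius $R$ such that $g(\alpha\rho(r))=0$ for $r>R$, and the disk $D$ of radius $R$ centered at $\theta$ lies in the square.
- **(A3)** The kernel is scaled so that $2\pi\int_0^R r\,g(\alpha\rho(r))\,dr=1$.

One convention is left implicit in [1]. The quotient (1) is undefined when $S=0$. This has probability $q^n$, where $q=\mathbb P(g_1=0)$, and $0<q<1$ by (A2) and (A3). The mean and variance of $\hat\theta$ are therefore understood conditionally on $S>0$. As in [1], variance means the trace of the covariance matrix.

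## 2. BIAS AND VARIANCE

### 2.1. Noiseless Measurements

The following is Theorem 1 of [1], with a finite-sample bound added.

**Theorem 1** *Assume (A1)–(A3) and noiseless measurements. Conditionally on $S>0$, the estimator $\hat\theta$ is unbiased for every $n\ge1$, and*

$$\lim_{n\to\infty}n\operatorname{Var}(\hat\theta)=\sigma^2:=2\pi\int_0^R r^3g^2(\alpha\rho(r))\,dr.$$

*More precisely, for every $n\ge 1$,*

$$\left|\sqrt{(1-q^n)\operatorname{Var}(\hat\theta)}-\frac{\sigma}{\sqrt n}\right|\le\frac{R\sqrt{2M^3}}{n}. \tag{2}$$

**Remark:** The idea is to replace $S$ by its mean $n$. The cost of doing so is governed by $\mathbb E[1/(S+M)]$, which is at most the expected share of the total weight held by one sensor out of $n+1$.

*Proof:* Let $z_j=(x_j-\theta)1_{\{x_j\in D\}}$, so that $\|z_j\|\le R$. In polar coordinates, $\mathbb E[g_j]=1$ and $\mathbb E[g_j^2\|z_j\|^2]=\sigma^2$. In particular, $M\ge1$. With the convention $0/0=0$, put

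$$p_j=\frac{g_j}{S},\qquad e=\sum_j p_jz_j,\qquad L=\frac1n\sum_j g_jz_j.$$

Thus $e=\hat\theta-\theta$ when $S>0$, and $e=0$ otherwise.

*Reflect one sensor.* Reflecting $x_j$ through $\theta$ whenever it lies in $D$ preserves the joint distribution of the sensors. It negates $z_j$ and changes neither the weights nor any other $z_k$. Hence, for any bounded functions $c_1,\dots,c_n$ of the weights, the terms $c_jz_j$ and the cross terms $c_jc_k\langle z_j,z_k\rangle$, $j\ne k$, have mean zero. This gives

$$\mathbb E[e]=0,\qquad \mathbb E\Big\|\sum_jc_jz_j\Big\|^2=\mathbb E\sum_jc_j^2\|z_j\|^2. \tag{3}$$

The first identity is unbiasedness. The second, with $c_j=g_j/n$, gives $\mathbb E\|L\|^2=\sigma^2/n$.

Since $g_j\le S$ and $g_j\le M$, we have $g_j(S+M)\le 2MS$, and so $\sum_jp_j^2\le\max_jp_j\le 2M/(S+M)$. Taking $c_j=p_j-g_j/n=p_j(n-S)/n$ in (3) therefore yields

$$\mathbb E\|e-L\|^2\le\frac{2MR^2}{n^2}\,\mathbb E\left[\frac{(S-n)^2}{S+M}\right]. \tag{4}$$

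*Add one sensor.* Let $g_0$ be the weight of an additional independent sensor. The $n+1$ shares $g_j/(S+g_0)$, $0\le j\le n$, are identically distributed and sum to at most one. Because $\mathbb E[g_0]=1$ and $g_0\le M$,

$$\mathbb E\left[\frac1{S+M}\right]=\mathbb E\left[\frac{g_0}{S+M}\right]\le\mathbb E\left[\frac{g_0}{S+g_0}\right]\le\frac1{n+1}. \tag{5}$$

Write $S-n=(S+M)-(n+M)$, expand the square, and use $\mathbb E[S]=n$:

$$\mathbb E\left[\frac{(S-n)^2}{S+M}\right]=(n+M)^2\,\mathbb E\left[\frac1{S+M}\right]-(n+M)\le\frac{(n+M)(M-1)}{n+1}\le M^2. \tag{6}$$

By (4) and (6), $\mathbb E\|e-L\|^2\le 2M^3R^2/n^2$. Since $\mathbb E\|e\|^2=(1-q^n)\operatorname{Var}(\hat\theta)$ and $\mathbb E\|L\|^2=\sigma^2/n$, the triangle inequality in mean square gives (2). Multiplying (2) by $\sqrt n$ gives the limit. ∎

Instead of conditioning, one may report a fixed point $\theta_0$ when $S=0$. The bias is then $q^n(\theta_0-\theta)$ and the variance is $\mathbb E\|e\|^2+q^n(1-q^n)\|\theta_0-\theta\|^2$. The limit $\sigma^2$ is unchanged, but exact unbiasedness fails unless $\theta_0=\theta$.

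### 2.2. Noisy Measurements

The same proof gives the formula stated for noisy readings in [1], under the following conditions. Let $y_j=\alpha\rho(\|x_j-\theta\|)+w_j$, where the $w_j\in[0,u]$ are independent, identically distributed, and independent of the locations. Assume that $g$ is bounded, that $g(\alpha\rho(r)+u)=0$ for $r>R$, that $D$ lies in the square, and that $m=\mathbb E[g(y_1)]>0$.

Dividing $g$ by $m$ leaves $\hat\theta$ unchanged and gives the weights mean one. The weights are still independent, identically distributed, bounded, and zero outside $D$. Reflecting a sensor while keeping its noise value fixed still preserves them. Thus (3)–(6) hold for the rescaled weights, with $\sigma^2$ now defined as $\mathbb E[g_1^2\|z_1\|^2]$. Conditionally on $S>0$, the estimator is unbiased and, in terms of the original kernel,

$$\lim_{n\to\infty}n\operatorname{Var}(\hat\theta)=\frac{\mathbb E[\|x_1-\theta\|^2g^2(y_1)]}{m^2}.$$

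## 3. COMPARISON WITH EARLIER ARGUMENTS

The sketch in [1] cancels cross terms by symmetry, as we do in (3). It then writes $n\operatorname{Var}(\hat\theta)$ as the expectation of

$$\frac{\frac1n\sum_jg_j^2\|z_j\|^2}{(S/n)^2},$$

and passes to the limit because the numerator and denominator are bounded and converge almost surely. However, the quotient is not bounded uniformly in $n$. When only sensor $j$ has positive weight, it equals $n\|z_j\|^2$. The natural repair splits the expectation at $S=n/2$. It applies the strong law and bounded convergence on one part, and a tail inequality on the other.

The closest argument to ours is that of Jeunen and Gupta [5], who use the same linearization $L$ for scalar averages with bounded weights. They also split at $S=n/2$, and they bound the remainder using Hoeffding's inequality, two fourth-moment estimates, and the Cauchy–Schwarz inequality. The split can be avoided with an expansion of Collomb's type [3, 4], obtained by substituting the identity $e=L+(1-S/n)e$ into itself. The resulting remainder is quadratic in two centered averages, so its mean square again calls for fourth moments. A different method is used by Fuchs, Joffe, and Teugels [6], who study $\mathbb E\sum_jp_j^2$ for positive weights through Laplace transforms and regular variation.

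In our proof, the two lines (5) and (6) take the place of these tools. Their only inputs are that the weights are independent, identically distributed, lie in $[0,M]$, and have mean one. Even the variance of $S$ is never computed.

These two lines have antecedents. The exchangeability argument in (5) is standard. For weights taking only the values $0$ and $M$, (5) is the familiar binomial bound $\mathbb E[1/(N+1)]\le 1/((n+1)p)$, where $N\sim\mathrm{Bin}(n,p)$; see Chao and Strawderman [7]. Expanding a square against this bound, as in (6), is how one bounds the chi-squared risk of the add-one probability estimator; see Kamath et al. [8]. Our contribution is the reduction (4), which lets this calculation settle the variance of $\hat\theta$. We have not seen it used for that purpose before.

## 4. DISCUSSION

Reflecting one sensor and adding another proves the theorem of [1] under its original assumptions, with an error bound valid for every $n$. The simplification depends on the symmetry of the localization model. The methods of [3, 5] do not require that symmetry, and we do not claim to replace them for general ratio estimators. Also, (2) determines the variance only to within $O(n^{-3/2})$, whereas the longer expansion in [5] has a remainder of order $n^{-2}$ in its setting. Near the edge of the field, where (A2) fails, the reflection is unavailable and the estimator can be biased. Our result does not cover that case.
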